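# The Iteration Complexity of Performative Optimization with a Known Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

In performative prediction, the learner typically knows the loss but not how the population reacts to a decision. Du, Xie and Dong showed that a trust-region method with no response model reaches an $\epsilon$-stationary point in $O(\epsilon^{-2})$ iterations of $O(d^3\epsilon^{-4})$ samples each. Black-box methods achieve rates at least as good, so the value of knowing the loss remained unclear.

We determine the optimal number of iterations in high dimension, up to one logarithm. Let $L$, $L_\ell$ and $\beta$ be the smoothness constants of the risk, the loss and the response, and let $\Delta$ be the initial gap. Then $\min\{L,\beta+\sqrt{L_\ell\beta}\}\Delta\epsilon^{-2}$ iterations are necessary and sufficient for polynomial-time learners. If the response alone has a Lipschitz $p$-th derivative, the optimal order becomes $\epsilon^{-(p+3)/(p+1)}$. With unlimited computation it is $\epsilon^{-(p+1)/p}$.

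Our method reuses old samples. Its leading sample cost is $d^2\beta^3\epsilon^{-6}$, against $d^2L^3\epsilon^{-6}$ for the best black-box bounds. This falls to $r^2\beta^3\epsilon^{-6}$ when the response acts through an unknown $r$-dimensional subspace.

## 1 Introduction

A deployed decision $x$ often changes the distribution $D(x)$ of the data on which it is judged [2]. The decoupled risk and the performative risk are

$$R(x,y)=\mathbb E_{z\sim D(y)}[\ell(z;x)],\qquad PR(x)=R(x,x).$$

Since $PR$ need not be convex, the goal is a point with $\|\nabla PR(x)\|\le\epsilon$.

The method PTRO of Du, Xie and Dong [1] evaluates the known loss on the current population and estimates the response by finite differences. Their main theorem gives $O(\epsilon^{-2})$ iterations, for a total of $O(d^3\epsilon^{-6})$ samples. It needs two loss moments, and its failure probability decays polynomially. The iteration bound is of order at least $(L+L_\ell)\Delta\epsilon^{-2}$ even if the population does not respond at all. This raises a question: *how many deployment rounds and samples does a known loss actually save?*

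Our starting point is that a stored sample can be evaluated at any later decision. It goes out of date only because the population moves. The two parts of $\nabla PR$ go out of date at different distances, so we give each its own trust region. Suppose $R(x,\cdot)$ has a $\beta$-Lipschitz $p$-th derivative; the setting of [1] is $p=1$ and $\beta=L_{22}$. The relevant quantities are

$$T_{\rm poly}=\frac\Delta\epsilon\min\left\{\frac L\epsilon,\ \Big(\frac\beta\epsilon\Big)^{\frac1p}+\Big(\frac{L_\ell\beta}{\epsilon^2}\Big)^{\frac1{p+1}}\right\},\qquad T_{\rm all}=\frac\Delta\epsilon\min\left\{\frac L\epsilon,\ \Big(\frac\beta\epsilon\Big)^{\frac1p}\right\}.$$

The contributions are the following.

- A polynomial-time method returns an $\epsilon$-stationary point in $O(1+T_{\rm poly})$ iterations, up to a logarithm for odd $p$. It needs only a loss moment of order $q>1$, and its cost is logarithmic in the inverse failure probability (Theorem 1).
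- Every learner that makes subexponentially many queries needs $\Omega(T_{\rm poly})$ iterations (Theorem 2). With unlimited loss evaluations, the complexity is $T_{\rm all}$ up to an additive logarithm (Theorems 2 and 3).
- For $p=1$, the leading sample cost depends on $L$ only logarithmically. A variant replaces $d$ in that term by the unknown dimension of the response (Proposition 2). These results carry out both extensions proposed in [1], data reuse and low-dimensional responses.

## 2 Related work

The best previous model-free sample bound is $O(d^2\epsilon^{-6})$ in expectation [3, 4, 5]. It becomes $O(d^2\epsilon^{-9/2})$ if the whole risk has a Lipschitz Hessian [4]. These methods use only noisy values of $PR$. Our faster rates require extra smoothness only of the response. Table 1 compares the guarantees, and Appendix A credits the techniques we use.

**Table 1.** Bounds for finite-variance losses, omitting logarithms and unlisted constants. HP means high probability and Exp means in expectation.

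| Method | Condition | Type | Iterations | Leading sample term |
|---|---|---|---|---|
| PTRO [1] | $p=1$ | HP | $(L+L_\ell)\epsilon^{-2}$ at best | $d^3\epsilon^{-6}$ |
| [3] | smooth $PR$ | Exp | $L\epsilon^{-2}$ | $d^2\epsilon^{-6}$ |
| [4] | smooth $PR$ | Exp | one per sample | $d^2L^3\epsilon^{-6}$ |
| [4] | Lipschitz $\nabla^2PR$ | Exp | one per sample | $d^2\epsilon^{-9/2}$ |
| Theorem 1 | $p=1$ | HP | $\min\{L,\beta+\sqrt{L_\ell\beta}\}\epsilon^{-2}$, optimal | $d^2\beta^3\epsilon^{-6}$ |
| Theorem 1 | $p\ge2$ | HP | $\epsilon^{-(p+3)/(p+1)}$, optimal | $d^{p+1}\epsilon^{-3-3/p}$ |
| Proposition 2 | $p=1$, response dimension $r$ | HP | $\epsilon^{-2}+r$ | $r^2\beta^3\epsilon^{-6}$ |

## 3 Problem Setup

We write $\mathbb B(c,\alpha)$ for a closed Euclidean ball and $\nabla_1,\nabla_2$ for the partial gradients of $R$. Higher derivatives carry the operator norm. Constants $C$, and those in $O(\cdot)$, depend only on $p$ and $q$ unless stated otherwise. The notation $\tilde O$ also hides logarithms. In terms that display only $d,r,\epsilon$, the other problem constants are held fixed.

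**Objective.** Decisions lie in a convex set $\mathcal X\subseteq\mathbb R^d$, and the learner starts at $x_0$.

**Assumption 1.** $\nabla PR$ is $L$-Lipschitz, and $PR(x_0)-\inf_{\mathcal X}PR\le\Delta$.

**Deployment and sampling.** In one *iteration*, the learner first chooses a batch of decisions in $\mathcal X$ and receives independent samples from the distributions they induce. It then makes adaptive *loss evaluations*. Each returns $\ell(z;x)$ and $\nabla_x\ell(z;x)$ for a previously observed $z$ and any $x\in\mathcal X$. This is the access used in [1], and one PTRO iteration counts as two of ours.

**Problem scope.** The next three assumptions hold for all $x,y\in\mathcal X$.

**Assumption 2.** $\mathbb E_{z\sim D(y)}|\ell(z;x)|^q\le B^q$ for some $q\in(1,2]$.

**Assumption 3.** Each $\ell(z;\cdot)$ is $L_\ell$-smooth, and $\mathbb E_{z\sim D(y)}\|\nabla_x\ell(z;x)-\nabla_1R(x,y)\|^2\le\nu^2$.

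**Assumption 4.** For an integer $p\ge1$, the $p$-th derivative of $R(x,\cdot)$ is $\beta$-Lipschitz.

The hypotheses of [1] imply Assumptions 1–4 with $p=1$ and $q=2$. Larger $p$ arises, for instance, when individuals of arbitrary unknown types move smoothly with $y$ and are observed with Gaussian noise. It does not make $PR$ smoother: adding a Huber penalty to the loss leaves $\beta$ unchanged.

The analysis in [1] assumes that all queries are feasible. We use an explicit condition in its place, which is automatic when $\mathcal X=\mathbb R^d$.

**Assumption 5.** $\mathcal X\supseteq\mathbb B(x_0,W)$, where

$$W=100\Delta/\epsilon+\epsilon/L+(p+1)^2(\epsilon/\beta)^{1/p}+\sqrt{B/L_\ell}+(B/\beta)^{1/(p+1)}.$$

## 4 Two-Radius Trust-Region Optimization

We keep one model of the direct gradient $\nabla_1R(x,x)$ and one of the response gradient $\nabla_2R(x,x)$. Each is a weighted batch of samples that is evaluated again at every step.

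### 4.1 Local approximation

**Weighted samples.** Fix a center $c$, a radius $\alpha$ and a degree $m\le p$. Draw the following independently and uniformly:

- $j\in\{1,\dots,m+1\}$ and $k\in\{0,\dots,m\}$;
- $u_1,\dots,u_m$ on the unit sphere;
- $b_1,\dots,b_m$ in the unit ball.

Set

$$y=c+j\alpha\Big(\sum_{i\le k}u_i+\sum_{i>k}b_i\Big),\qquad w(s)=\frac{(m+1)^2(-1)^{j-1}}{k!}\binom{m+1}{j}\prod_{i\le k}\frac{d\,\langle u_i,s\rangle}{j\alpha}.$$

Deploy $y$ and observe $z\sim D(y)$. A *$(c,\alpha,m)$-batch* consists of independent copies of $(w,z)$. For $m=0$ it is an ordinary sample from $D(c)$.

**Radii.** Let $\kappa\in(0,1)$ be sufficiently small, depending only on $p,q$. Put $J=\log(e+L_\ell B/\epsilon^2)$ for odd $p$ and $J=1$ for even $p$. Define

$$H=\kappa\Big(\frac\epsilon\beta\Big)^{1/p},\qquad h=\min\left\{H,\ \kappa\Big(\frac{\epsilon^2}{L_\ell\beta J^2}\Big)^{1/(p+1)}\right\}.$$

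**The two models.** Means below are computed with the robust estimator of Fact 1 in Appendix B.

- The *direct model* $g_1(x)$ is the robust mean of $w(x-c)\nabla_x\ell(z;x)$ over a $(c,h,\lfloor p/2\rfloor)$-batch of size $n_1$. Its trust region is $\mathbb B(c,h)$.
- The *response model* $g_2(x)$ is the robust mean of $\nabla w(x-c)\,\ell(z;x)$ over a $(c,H,p)$-batch of size $n_2$. Its trust region is $\mathbb B(c,H)$.

The two centers may differ.

### 4.2 Trust-region updates

The step length is $\lambda=\epsilon/(8L)$. Steps are rounded to the grid $\Gamma=x_0+\frac{\lambda}{4\sqrt d}\mathbb Z^d$, so that a union bound covers the adaptive reuse of samples. A model is rebuilt only when the iterate leaves its trust region.

### 4.3 The algorithm

For a failure probability $\delta\in(0,1)$, set $G=\nu+3\sqrt{BL_\ell}$ and

$$T_\alpha=1+\frac{5\Delta}{\epsilon\max\{\lambda,\alpha\}},\qquad \Lambda=d\log\big(17(1+H/\lambda)\big)+\log(2T_h/\delta),$$

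$$n_1=\Big\lceil C\Lambda\Big(1+\frac{d^{\lfloor p/2\rfloor/2}G}{\epsilon}\Big)^2\Big\rceil,\qquad n_2=\Big\lceil C\Lambda\Big(1+\frac{d^{p/2}B}{\epsilon H}\Big)^{q/(q-1)}\Big\rceil .$$

**Algorithm 1.** Start at $x=x_0$ and repeat:

1. If a model is missing, or $x$ is outside its trust region, build it afresh with center $x$. Each pass that builds a model starts a new iteration.
2. Compute $g=g_1(x)+g_2(x)$. If $\|g\|\le3\epsilon/4$, return $x$.
3. Move $x$ to a point of $\Gamma$ nearest to $x-\lambda g/\|g\|$.

## 5 Convergence results

We state the accuracy of the models first, then the iteration bounds, then the sample bounds. Proofs are in Appendices B and C.

### 5.1 Estimator accuracy

For the weights of Section 4.1, write $K\phi(s)=\mathbb E[w(s)\phi(y)]$.

**Lemma 1 (Polynomial weights).** Let $\phi$ be $C^m$ on $\mathbb B(c,(m+1)^2\alpha)$, and let $\|s\|\le\alpha$.

(a) $\mathbb E\,w(s)^2\le Cd^m$, and $\mathbb E\langle v,\nabla w(s)\rangle^2\le Cd^m/\alpha^2$ for unit $v$.

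(b) $|K\phi(s)|\le C\sum_{k\le m}\alpha^k\|\nabla^k\phi\|_\infty$.

(c) If $\nabla^m\phi$ is $M$-Lipschitz, then $|K\phi(s)-\phi(c+s)|\le CM\alpha^{m+1}$. If also $m\ge1$, then $\|\nabla K\phi(s)-\nabla\phi(c+s)\|\le CM\alpha^m$.

The next two lemmas concern batches for which $\mathcal X$ contains the ball of radius $(m+1)^2\alpha+\sqrt{B/L_\ell}+(B/\beta)^{1/(p+1)}$ about $c$. Assumption 5 ensures this wherever they are used.

We made no assumption on how $\nabla_1R(x,y)$ varies with $y$. The following lemma derives the needed control from smoothness in each argument separately, with no dimension factor.

**Lemma 2 (Bias of the direct model).** For a $(c,h,\lfloor p/2\rfloor)$-batch and $x\in\mathbb B(c,h)$,

$$\big\|\mathbb E[w(x-c)\nabla_1R(x,y)]-\nabla_1R(x,x)\big\|\le\epsilon/16 .$$

**Definition 1.** The model $g_i$ is *accurate* if $\|g_i(x)-\nabla_iR(x,x)\|\le\epsilon/8$ at every grid point of its trust region.

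**Lemma 3.** Conditionally on the past, a newly built model is accurate with probability at least $1-\delta/(2T_h)$.

### 5.2 High-probability convergence

**Theorem 1 (Upper bound).** Under Assumptions 1–5, the following holds with probability at least $1-\delta$. Algorithm 1 returns a point with $\|\nabla PR(x)\|\le\epsilon$ within

$$2T_h=O\left(1+\frac\Delta\epsilon\min\left\{\frac L\epsilon,\ \Big(\frac\beta\epsilon\Big)^{\frac1p}+\Big(\frac{L_\ell\beta J^2}{\epsilon^2}\Big)^{\frac1{p+1}}\right\}\right)$$

iterations, using at most $T_hn_1+T_Hn_2$ samples. Its running time and number of loss evaluations are polynomial in $d$, $n_1$, $n_2$ and $L\Delta/\epsilon^2$.

This iteration bound is independent of $d$ and is always $O(1+L\Delta\epsilon^{-2})$. By the next theorem, it is optimal up to a constant for even $p$, and up to $J^{2/(p+1)}$ for odd $p$.

**Theorem 2 (Lower bound).** Fix $p,q$, positive $\epsilon,L,L_\ell,\beta,\Delta$, any $\nu\ge0$ and $B\ge\Delta/2$, and a radius $W'\ge W$. Let $x_0=0$ and $\mathcal X=\mathbb B(0,W')$. There are $c_p>0$, depending only on $p$, and $\gamma,d_0>0$, depending on the fixed parameters, such that the following holds for $d\ge d_0$.

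(a) Consider a randomized learner with at most $e^{\gamma d}$ deployments, $e^{\gamma d}$ loss evaluations and $c_pT_{\rm poly}-2$ iterations. On some instance satisfying Assumptions 1–5, its output $x\in\mathcal X$ has $\|\nabla PR(x)\|\ge2\epsilon$ with probability at least $3/4$.

(b) If loss evaluations are unlimited, the same holds with $T_{\rm all}$ in place of $T_{\rm poly}$.

The condition $B\ge\Delta/2$ loses nothing, since the gap never exceeds $2B$. Part (b) is a version of the known black-box bound [9, 10]. Part (a) is the new statement, and its limit on loss evaluations cannot be removed.

**Theorem 3 (Unlimited computation).** Under Assumptions 1–5, some learner finds an $\epsilon$-stationary point with probability $1-\delta$ in $O(1+T_{\rm all}+\log(1+LH/\epsilon))$ iterations. Its number of samples is polynomial in $d$, $1/\epsilon$ and $\log(1/\delta)$.

**Remark 1.** For $p=2$, polynomial-time learners need $\Theta(\epsilon^{-5/3})$ iterations and unrestricted learners need $\Theta(\epsilon^{-3/2})$. For $p=1$ and $\beta\le L_\ell=L$, the coefficient of $\Delta\epsilon^{-2}$ is at least $L$ in the bound of [1]. The optimal coefficient is $\sqrt{L\beta}$, up to $J$, in polynomial time, and $\beta$ without that restriction.

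### 5.3 Sample complexity

Substituting the parameters into Theorem 1 gives the following.

**Corollary 1.** Let $q=2$ and $\epsilon\le1$. For $p=1$, the total number of samples is

$$O\big(\Lambda\,d\,B^2\beta^3\Delta\,\epsilon^{-6}\big)+\tilde O(d^2\epsilon^{-4}),\qquad \Lambda=O\big(d\log(2+L/\beta)+\log(2T_h/\delta)\big).$$

For general $p$ it is $\tilde O(d^{p+1}\epsilon^{-3-3/p})$.

**Deployments.** PTRO deploys only $d+2$ distinct decisions per iteration. Our method can do the same, up to logarithms.

**Proposition 1.** For $p=1$, the response model can be built from $O(\Lambda)$ distinct deployments. Theorem 1 then holds with $O(T_h+\Lambda T_H)$ deployments in total. In $n_2$, one may also replace $B$ by any $\sigma$ with $\sup_{x,y}\mathbb E_{z\sim D(y)}|\ell(z;x)-R(x,y)|^q\le\sigma^q$.

**Dimension dependence.** The *response dimension* is the least $r\ge1$ such that all the vectors $\nabla_2R(x,x)$, $x\in\mathcal X$, lie within $\epsilon/100$ of one $r$-dimensional subspace. It is at most $d$. If $D(y)$ depends on $y$ only through a nonzero linear map, it is at most the rank of that map.

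**Proposition 2.** Let Assumptions 1–5 hold with $p=1$, $q=2$ and $\epsilon\le1$. A polynomial-time variant of Algorithm 1, which knows neither $r$ nor the subspace, returns an $\epsilon$-stationary point with probability $1-\delta$. It uses $\tilde O(\epsilon^{-2}+r)$ iterations and

$$\tilde O\big(r^2B^2\beta^3\Delta\,\epsilon^{-6}\big)+\tilde O\big(rd^2\epsilon^{-4}\big)$$

samples.

## 6 Conclusion

With a known loss, the leading sample cost is set by the response. The roughness of the loss affects the number of iterations, beyond a logarithm, only when computation is limited.

The results have some limits. Our radii use known bounds on the problem constants, whereas PTRO needs such bounds only to choose its estimator parameters. A logarithmic gap remains for odd $p$. The lower bounds concern iterations in high dimension, and we do not claim that the sample bounds are optimal. When $p=1$, $q=2$, $\beta\asymp L$ and $r=d$, our sample bound has the known order $d^2\epsilon^{-6}$, up to logarithms.

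## References

[1] S. Du, M. Xie, R. Dong. Trust-region optimization for performative prediction without response modeling. arXiv:2611.31492.

[2] J. Perdomo, T. Zrnic, C. Mendler-Dünner, M. Hardt. Performative prediction. ICML, 2020.

[3] Y. Hikima, A. Takeda. Zeroth-order gradient estimators under decision-dependent noise. arXiv:2510.24929.

[4] C. Liu, Z. Wan, H. Ye, J. C. S. Lui. Stochastic non-smooth non-convex optimization with decision-dependent distributions. arXiv:2605.06549.

[5] H. Liu, Q. Li, H.-T. Wai. Two-timescale derivative free optimization for performative prediction with Markovian data. ICML, 2024.

[6] M. Jagadeesan, T. Zrnic, C. Mendler-Dünner. Regret minimization with performative feedback. ICML, 2022.

[7] B. Shen, J. Liu. Learning-based surrogate method for stochastic optimization under decision-dependent uncertainty with adaptive random designs. arXiv:2505.07298.

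[8] Y. Gao, Y. Liu, Z. Luo. Trust region algorithm for stochastic minimax problems with decision-dependent distributions. arXiv:2509.12868.

[9] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.

[10] H. Zhou, A. Han, A. Takeda, M. Sugiyama. The adaptive complexity of finding a stationary point. arXiv:2505.09045.

[11] Y. Cherapanamjeri, N. Tripuraneni, P. Bartlett, M. Jordan. Optimal mean estimation without a variance. COLT, 2022; arXiv:2011.12433.

[12] A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting. SODA, 2005.

[13] F. Bach, V. Perchet. Highly-smooth zero-th order online optimization. COLT, 2016.

[14] S. M. Nikol'skii. *Approximation of Functions of Several Variables and Imbedding Theorems*. Springer, 1975.

[15] J. Borwein, D. Preiss. A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions. Trans. AMS, 1987.

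[16] E. Candès, T. Tao. Decoding by linear programming. IEEE Trans. Inf. Theory, 2005.

[17] R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS, 2013.

[18] R. DeVore, G. Petrova, P. Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. Constr. Approx., 2013.

[19] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## Appendix A. Background

**Performative feedback.** We take the decoupled trust-region viewpoint from [1]. The principle that cost should scale with the distribution shift rather than the loss is due to Jagadeesan et al. [6], who study global regret with rates that can be exponential in dimension. The methods of [7, 8] fit local linear regressions of the data on the decision. We fit no model of the data.

**Upper-bound tools.** Lemma 1 iterates the sphere identity of [12] and cancels bias by extrapolation, in the spirit of higher-order kernels [13]. Lemma 2 adapts the dyadic argument behind the Bernstein–Nikol'skii theorems on mixed derivatives [14]. Theorem 3 uses accumulating penalties as in [15]. Proposition 1 uses the robustness of $\ell_1$ regression [16]. Proposition 2 combines an anchor-and-difference estimator [17] with a determinant argument from greedy approximation [18].

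**Lower-bound tools.** The randomly rotated chain comes from [9], and black-box round complexity is studied in [10]. Our addition is a masking term in $R$. It vanishes on the diagonal and hides the next link of the chain until the learner redeploys.

## Appendix B. Estimator Construction

**Fact 1** ([11, Theorem 1.2], rescaled). Let $q\in(1,2]$, and let $Y\in\mathbb R^d$ satisfy $\mathbb E|\langle v,Y-\mathbb EY\rangle|^q\le s^q$ for all unit $v$. Let $\Lambda\ge d$. From $n\ge C\Lambda(1+s/\eta)^{q/(q-1)}$ independent copies, a polynomial-time estimator finds $\mathbb EY$ to Euclidean error $\eta$ with probability at least $1-e^{-\Lambda}$.

### B.1 Proof of Lemma 1

We have $\mathbb E\langle u_i,s\rangle^2=\|s\|^2/d$. Each factor in the product defining $w$ therefore has second moment at most $d$, and its derivative along $v$ has second moment at most $d/\alpha^2$. Independence and the product rule give (a).

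Let $\zeta=b_1+\dots+b_m$ and define

$$S\phi(x)=\sum_{j=1}^{m+1}(-1)^{j-1}\binom{m+1}{j}\mathbb E\,\phi(x+j\alpha\zeta).$$

The divergence theorem gives $\nabla_x\mathbb E\phi(x+tb_i)=(d/t)\,\mathbb E[\phi(x+tu_i)u_i]$. Applying this to $b_1,\dots,b_k$ in turn shows that $K\phi$ is the degree-$m$ Taylor polynomial of $S\phi$ at $c$. Since $\|\nabla^kS\phi(c)\|\le2^{m+1}\|\nabla^k\phi\|_\infty$, part (b) follows.

For (c), $\nabla^mS\phi$ is $2^{m+1}M$-Lipschitz. By Taylor's theorem, $K\phi(s)$ is within $CM\alpha^{m+1}$ of $S\phi(c+s)$. For $m\ge1$, their gradients are within $CM\alpha^m$.

Finally, $\phi-S\phi$ is, up to sign, the expected $(m+1)$-th forward difference of $\phi$ with increment $\alpha\zeta$. That difference is at most $M\|\alpha\zeta\|^{m+1}$. For $m\ge1$, its gradient is a difference of two $m$-th differences of $\nabla\phi$, so it has norm at most $2M\|\alpha\zeta\|^m$. As $\|\zeta\|\le m$, this proves (c). ∎

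### B.2 Proof of Lemma 2

Fix $x$ and a unit vector $v$, and define

$$\phi(y)=\langle v,\nabla_1R(x,y)\rangle,\qquad \phi_t(y)=\frac{R(x+tv,y)-R(x,y)}{t}.$$

Assumptions 2–4 give

$$|\phi_t|\le2B/t,\qquad|\phi_t-\phi|\le L_\ell t/2,\qquad \mathrm{Lip}(\nabla^p\phi_t)\le2\beta/t.\tag{1}$$

Let $t_i=2^{-i}\sqrt{B/L_\ell}$. Put $\psi_0=\phi_{t_0}$ and $\psi_i=\phi_{t_i}-\phi_{t_{i-1}}$ for $i\ge1$. Then $\phi=\sum_i\psi_i$ uniformly, and

$$|\psi_i|\le2L_\ell t_i,\qquad \mathrm{Lip}(\nabla^p\psi_i)\le3\beta/t_i .$$

Set $a=(p+1)/2$, $\mu=\sqrt{L_\ell\beta}$ and $\rho_i=(L_\ell t_i^2/\beta)^{1/(p+1)}$. Then $L_\ell t_i=\mu\rho_i^a$ and $\rho_0=(B/\beta)^{1/(p+1)}$.

On a segment of length $\rho_i$, the degree-$p$ Taylor polynomial of $\psi_i$ at an endpoint is bounded by $2L_\ell t_i+3\beta\rho_i^{p+1}/t_i=5L_\ell t_i$. Equivalence of norms on univariate polynomials of degree $p$ bounds its coefficients. Polarization then gives

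$$\|\nabla^k\psi_i\|\le C\mu\rho_i^{a-k}\qquad(0\le k\le p)\tag{2}$$

on $\mathbb B(c,(m+1)^2h)$, where $m=\lfloor p/2\rfloor$. Note that $m+1\le p$.

Let $E_i=|K\psi_i(x-c)-\psi_i(x)|$. Combine (2) with Lemma 1(c) when $\rho_i\ge h$, and with Lemma 1(b) otherwise. This yields

$$E_i\le C\mu h^a\begin{cases}(h/\rho_i)^{m+1-a},&\rho_i\ge h,\\ (\rho_i/h)^{a-m},&\rho_i<h.\end{cases}$$

The $\rho_i$ decrease geometrically. For even $p$, both exponents equal $1/2$, so $\sum_iE_i\le C\mu h^a\le C\kappa^a\epsilon$.

For odd $p$, the exponents are $0$ and $1$, so

$$\sum_iE_i\le C\mu h^a\big(1+\log_+(\rho_0/h)\big).$$

The right side is nondecreasing in $h$ because $a\ge1$. We may therefore evaluate it at $\bar h=\kappa(\epsilon^2/(L_\ell\beta J^2))^{1/(p+1)}\ge h$. There $\mu\bar h^a=\kappa^a\epsilon/J$ and $\log_+(\rho_0/\bar h)\le2J+\log(1/\kappa)$. The sum is thus at most $C\kappa^a(3+\log(1/\kappa))\epsilon$.

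In both cases the sum is at most $\epsilon/16$ for small $\kappa$. Uniform convergence gives $K\phi=\sum_iK\psi_i$, and $v$ was arbitrary. ∎

### B.3 Proof of Lemma 3

Taking expectations in the Taylor bound for $\ell(z;\cdot)$ shows that $\nabla_1R(x,y)=\mathbb E_{z\sim D(y)}\nabla_x\ell(z;x)$. By (1) with $t=t_0$, we have $\|\nabla_1R\|\le3\sqrt{BL_\ell}$. Hence $\mathbb E\|\nabla_x\ell\|^2\le G^2$.

Fix $x$ in the trust region.

- The vector $w(x-c)\nabla_x\ell(z;x)$ has bias at most $\epsilon/16$ by Lemma 2. Conditioning on $(w,y)$ and using Lemma 1(a), its second moment is at most $Cd^{\lfloor p/2\rfloor}G^2$.
- The vector $\nabla w(x-c)\ell(z;x)$ has mean $\nabla K\phi(x-c)$ with $\phi=R(x,\cdot)$. By Lemma 1(c), its bias is at most $C\beta H^p=C\kappa^p\epsilon\le\epsilon/16$. By Lemma 1(a) and Jensen's inequality, its $q$-th moment along any unit vector is at most $(Cd^{p/2}B/H)^q$.

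Apply Fact 1 with $\eta=\epsilon/16$, using moment order $2$ for the direct model. The total error at $x$ exceeds $\epsilon/8$ with probability at most $e^{-\Lambda}$.

The grid cells centered in a ball of radius $H$ lie in a ball of radius $H+\lambda/8$. The unit ball has volume at most $(2\pi e/d)^{d/2}$, so there are at most $(17(1+H/\lambda))^d$ such cells. A union bound finishes the proof. ∎

## Appendix C. Proofs for Convergence

### C.1 Proof of Theorem 1

By (1), $\nabla_1R(x,\cdot)$ is locally a uniform limit of continuous functions. Also,

$$R(x+s,x+s)-R(x,x+s)=\langle\nabla_1R(x,x+s),s\rangle+O(L_\ell\|s\|^2).$$

It follows that $\nabla PR(x)=\nabla_1R(x,x)+\nabla_2R(x,x)$.

Suppose all models built so far are accurate. Then $\|g-\nabla PR(x)\|\le\epsilon/4$, so a returned point is $\epsilon$-stationary. Otherwise $\|g\|>3\epsilon/4$, and the step is $s=-\lambda g/\|g\|+e$ with $\|e\|\le\lambda/8$. Smoothness gives

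$$PR(x+s)-PR(x)\le-\frac{7\lambda}8\cdot\frac{3\epsilon}4+\frac\epsilon4\cdot\frac{9\lambda}8+\frac L2\Big(\frac{9\lambda}8\Big)^2\le-\frac{\lambda\epsilon}4.\tag{3}$$

So there are at most $4\Delta/(\lambda\epsilon)$ steps, of total length at most $5\Delta/\epsilon$. By induction and Assumption 5, all steps and batches are feasible.

Between two builds of a model of radius $\alpha$, the iterate takes at least one step and travels more than $\alpha$. That model is therefore requested at most $T_\alpha$ times.

Consequently, the first inaccurate model, if there is one, is among the first $T_h+T_H\le2T_h$ built. By Lemma 3 this has probability at most $\delta$. Outside that event, the stated counts hold. Each step needs $n_1+n_2$ loss evaluations and two calls to Fact 1. ∎

### C.2 Proof of Theorem 2

**Construction.** Fix the following smooth functions.

- $\chi$ is nondecreasing, equals $0$ on $(-\infty,\frac12]$, and equals $1$ on $[1,\infty)$.
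- $\Phi$ is nondecreasing with values in $[0,4]$, equals $2+t$ on $[-1,1]$, and has compactly supported derivative.
- $\theta(t)=t(1-\chi(|t|/2))$. It has compact support, satisfies $|\theta|\le2$, and equals $t$ on $[-1,1]$.

Put $\Psi(s,t)=\chi(s)\Phi(t)-\chi(-s)\Phi(-t)$. This function is nondecreasing in both arguments, satisfies $|\Psi|\le4$, and vanishes for $|s|\le\frac12$. Moreover,

$$\Psi(s,t)=\Psi(s,0)+\chi(|s|)\,t\qquad(|t|\le1).\tag{4}$$

Take $\rho>0$ and $\tau\in(0,1]$, to be chosen, and let $n=\lfloor\Delta/(24\epsilon\rho)\rfloor$. Let $v_1,\dots,v_n$ be a uniformly random orthonormal frame. Write $a_i=\langle v_i,x\rangle/\rho$ and $b_i=\langle v_i,y\rangle/\rho$, with $a_0=b_0=1$. Define

$$F(x)=-2\epsilon\rho\sum_{i=1}^n\Psi(a_{i-1},a_i),$$

$$Q(x,y)=F(x)+2\epsilon\rho\sum_{i=1}^n\chi(|a_{i-1}|)\;\tau\theta(a_i/\tau)\;\big(1-\chi(2|b_{i-1}|)\big).$$

Since $\chi(|s|)(1-\chi(2|s|))=0$ for all $s$, we have $Q(x,x)=F(x)$. Also $|Q|\le12\epsilon\rho n\le\Delta/2$, which gives the gap and moment bounds.

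Each summand depends on at most two adjacent coordinates of $a$ and one coordinate of $b$. Thus, for some $C_0\ge1$ depending only on $p$,

$$\|\nabla^2F\|\le\frac{C_0\epsilon}\rho,\quad\|\nabla^{p+1}F\|\le\frac{C_0\epsilon}{\rho^p},\quad\|\nabla_x^2Q\|\le\frac{C_0\epsilon}{\tau\rho},\quad\|\nabla_y^{p+1}Q\|\le\frac{C_0\epsilon\tau}{\rho^p}.\tag{5}$$

Suppose $|a_n|<1$, and let $i$ be the first index with $|a_i|<1$. Then $\chi(|a_{i-1}|)=1$, so (4) and monotonicity give

$$\|\nabla F(x)\|\ge-\langle\nabla F(x),v_i\rangle\ge2\epsilon.\tag{6}$$

**Instances.** Let $H_*=(\epsilon/\beta)^{1/p}$ and $h_*=(\epsilon^2/(L_\ell\beta))^{1/(p+1)}$.

*Instance I.* Take $\rho=C_0\max\{\epsilon/L,H_*\}$ and $\tau=1$. Let $D(y)$ be the point mass at $F(y)$, and let $\ell(z;x)=z$. Loss evaluations carry no information here.

*Instance II*, for $h_*\le H_*$. Take $\rho=C_0\max\{\epsilon/L,h_*\}$ and $\tau=C_0\epsilon/(L_\ell\rho)$. The identity $h_*^{p+1}=(\epsilon/L_\ell)H_*^p$ gives $h_*\ge\epsilon/L_\ell$, so $\tau\le1$. Let $D(y)$ be the point mass at $y$, and let $\ell(z;x)=Q(x,z)$. The last bound in (5) equals $C_0^2\epsilon^2/(L_\ell\rho^{p+1})\le\beta$.

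Both instances have $PR=F$ and no sampling noise. By (5), they satisfy Assumptions 1–5.

Use Instance II for part (a) when $h_*\le H_*$. Use Instance I in all other cases, noting that $T_{\rm poly}\le2T_{\rm all}$ when $h_*>H_*$. With $c_p=1/(48C_0)$, the learner has at most $n-1$ iterations. We may assume $n\ge1$ and pad the run to exactly $n-1$ iterations.

**One direction per iteration.** Call a point *$t$-blind* if its inner product with every $v_i$, $i>t$, has absolute value below $\tau\rho/4$. Define $F_t$ and $Q_t$ by replacing $v_{t+1},\dots,v_n$ with zero.

Let $1\le t<n$ and let $y$ be $(t-1)$-blind. Then $F(y)=F_t(y)$, because the summands with $i>t$ vanish in both.

If in addition $x$ is $t$-blind, then $Q(\cdot,y)=Q_t(\cdot,y)$ near $x$. Indeed, the summands with $i\ge t+2$ vanish. For $i=t+1$ we have $|b_t|<\frac14$ and $|a_{t+1}|<\tau$. By (4), the two summands with this index add up to $-2\epsilon\rho\Psi(a_t,0)$, which does not involve $v_{t+1}$.

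Fix the learner's random seed. Consider a simulated run that answers iteration $t$ using $F_t$ or $Q_t$. In this run:

- the deployments of iteration $t$ are functions of $v_1,\dots,v_{t-1}$;
- the evaluation points of iteration $t$ are functions of $v_1,\dots,v_t$;
- the output is a function of $v_1,\dots,v_{n-1}$.

Take $d\ge2n$. Given $v_1,\dots,v_t$, each later $v_i$ is uniform on the unit sphere of a subspace of dimension at least $d/2$. For any $x\in\mathcal X$ determined by $v_1,\dots,v_t$, the spherical cap bound gives

$$\mathbb P\big(|\langle v_i,x\rangle|\ge\tau\rho/4\big)\le2e^{-2\gamma d},\qquad\gamma=\frac{\tau^2\rho^2}{128W'^2}.$$

Take a union bound over iterations, queries and indices $i$. Except with probability $6n^2e^{-\gamma d}$, the deployments of each iteration $t$ are $(t-1)$-blind, its evaluation points in Instance II are $t$-blind, and the output is $(n-1)$-blind. The exceptional probability is at most $1/4$ for large $d$.

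On the good event, induction over the queries shows that the real and simulated runs coincide. The output then satisfies (6). Averaging over the seed and the frame yields a fixed frame on which the learner fails with probability at least $3/4$. ∎

### C.3 Proof of Theorem 3

If $H<\epsilon/L$, Theorem 1 suffices. Otherwise let $e(\alpha)=\epsilon\alpha^2/(80H)$ for $\alpha\le H$.

**Value models.** For a $(c,\alpha,p)$-batch and $x\in\mathbb B(c,\alpha)$, Lemma 1(c) shows that the mean of $w(x-c)\ell(z;x)$ is within $C\beta\alpha^{p+1}\le e(\alpha)/3$ of $PR(x)$.

Smoothness and $|PR|\le B$ give $\|\nabla PR\|\le2B/H+LH/2$ on the balls used below. Choose a finite net of $\mathbb B(c,\alpha)$ such that rounding to it changes $PR$ by at most $e(\alpha)/3$. Apply Fact 1 with accuracy $e(\alpha)/3$ at every net point, using the same batch.

In one iteration, this yields a piecewise constant function $M$ with $|M-PR|\le e(\alpha)$ on the ball. The batch size is polynomial, because the union bound involves only the logarithm of the net size. Divide $\delta$ among the iterations counted below, and assume all these models meet their bounds.

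**Descent.** Start at $c=x_0$ and build $M$ on $\mathbb B(c,H)$. If $\min M\le M(c)-3e(H)$, move $c$ to a minimizer and repeat. Each move lowers $PR$ by at least $\epsilon H/80$. There are thus at most $80\Delta/(\epsilon H)$ moves, all within $80\Delta/\epsilon$ of $x_0$. At the final center,

$$PR(c)\le\min_{\mathcal B}PR+5e(H),\qquad\mathcal B:=\mathbb B(c,H).$$

**Refinement.** Put $\alpha_j=2^{-j}H$, $y_1=c$, $P_0=PR$ and $P_j=P_{j-1}+2^{-j-1}\epsilon\|\cdot-y_j\|$. We maintain the invariant

$$P_{j-1}(y_j)\le\min_{\mathcal B}P_{j-1}+5e(\alpha_{j-1}).$$

Let $y_j^*$ minimize $P_j$ on $\mathcal B$. Since $P_j(y_j^*)\le P_{j-1}(y_j)$, the invariant gives $2^{-j-1}\epsilon\|y_j^*-y_j\|\le5e(\alpha_{j-1})$. That is, $\|y_j^*-y_j\|\le\alpha_j/2$.

Build $M$ on $\mathbb B(y_j,\alpha_j)$. Let $y_{j+1}$ minimize $M$ plus the first $j$ penalties over $\mathbb B(y_j,\alpha_j/2)$, to accuracy $e(\alpha_j)$. Then $P_j(y_{j+1})\le P_j(y_j^*)+3e(\alpha_j)$, which preserves the invariant.

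All these points lie within $\sum_{j\ge1}\alpha_j/2=H/2$ of $c$, so $y_j^*$ is interior to $\mathcal B$. The penalties together are $\epsilon/2$-Lipschitz, so $\|\nabla PR(y_j^*)\|\le\epsilon/2$. Hence $\|\nabla PR(y_j)\|\le\epsilon$ as soon as $\alpha_j\le\epsilon/L$. This takes $O(1+\log(LH/\epsilon))$ iterations. ∎

### C.4 Proof of Proposition 1

For $p=1$, the direct model uses one deployment. For the response model, draw $N=\lceil C\Lambda\rceil$ uniform unit vectors $u_i$. At each of the points $c\pm Hu_i$, take

$$n_0=\Big\lceil\big(1+4\sigma\sqrt d/(\kappa\epsilon H)\big)^{q/(q-1)}\Big\rceil$$

samples. One may always take $\sigma=2B$, and the total $2Nn_0$ has the claimed order.

Let $Y_i(x)$ be the difference of the two empirical means of $\ell(z;x)$, divided by $2H$. Define $g_2(x)$ as a minimizer of $\sum_i|Y_i(x)-\langle u_i,g\rangle|$ over $g$. This is a linear program.

**Residuals.** Fix $x\in\mathbb B(c,H)$, and put $g^*=\nabla_2R(x,c)$ and $e_i=Y_i(x)-\langle u_i,g^*\rangle$. Then $\mathbb E[e_i\mid u_i]=\omega(u_i)$, where

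$$\omega(u)=\frac{R(x,c+Hu)-R(x,c-Hu)}{2H}-\langle u,g^*\rangle .$$

The function $\omega$ is odd, and its Lipschitz constant on the unit ball is at most $\beta H=\kappa\epsilon$. The Poincaré inequality on the sphere gives $\mathbb E|\omega|\le2\kappa\epsilon/\sqrt d$; for $d=1$ this is immediate.

For independent centered variables, the von Bahr–Esseen inequality states that $\mathbb E|\sum X_l|^q\le2\sum\mathbb E|X_l|^q$. It bounds the mean absolute sampling error in $e_i$ by $\kappa\epsilon/\sqrt d$. Thus $\mathbb E|e_i|\le3\kappa\epsilon/\sqrt d$.

Let $I=\{i:|e_i|>\sqrt\kappa\,\epsilon/\sqrt d\}$. For large $C$, with probability at least $1-e^{-\Lambda}$, the following hold for all $v$, with an absolute constant $c_1>0$:

$$|I|\le4\sqrt\kappa N,\qquad\sum_i|\langle u_i,v\rangle|\ge\frac{c_1N\|v\|}{\sqrt d},\qquad\sum_i\langle u_i,v\rangle^2\le\frac{2N\|v\|^2}d.$$

The first follows from the inequalities of Markov and Hoeffding. The second follows from the Paley–Zygmund inequality and the VC inequality for half-spaces. The third is the sub-Gaussian sample covariance bound [19, Theorem 4.6.1].

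**Regression error.** Take $v=g_2(x)-g^*$. Optimality gives $\sum_i|e_i-\langle u_i,v\rangle|\le\sum_i|e_i|$, and hence

$$\sum_i|\langle u_i,v\rangle|-2\sum_{i\in I}|\langle u_i,v\rangle|\le\frac{2N\sqrt\kappa\,\epsilon}{\sqrt d}.$$

Cauchy–Schwarz on $I$ yields $(c_1-6\kappa^{1/4})\|v\|\le2\sqrt\kappa\,\epsilon$. Also $\|g^*-\nabla_2R(x,x)\|\le\kappa\epsilon$. For small $\kappa$, the total error is at most $\epsilon/8$. The union bound in Lemma 3 and the proof of Theorem 1 now apply unchanged. ∎

### C.5 Proof of Proposition 2

Increase $L$ if necessary so that $\lambda\le H/2$. Put $n=\lfloor H/(2\lambda)\rfloor$ and $\eta=\epsilon/100$. Then $n\lambda\ge H/4$, and $n$ steps from $c$ stay in $\mathbb B(c,H)$. The method keeps a center $c$ and a subspace $S$, initially $x_0$ and $\{0\}$. Write $g_c=\nabla_2R(c,c)$.

**Estimates.** We use three estimates, each with error at most $\eta$. They follow from Lemma 1 with $m=1$ and Fact 1, as in Lemma 3. Their biases are at most $C\beta H\le\eta/2$ for small $\kappa$.

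1. An estimate $a$ of the projection of $g_c$ onto $S$. Draw the perturbations inside $S$ and evaluate the loss only at $c$. This costs $\tilde O((\dim S)^2(1+B^2\beta^2\epsilon^{-4}))$ samples.
2. An estimate $b(x)$ of $\nabla_2R(x,x)-g_c$ at all grid points of $\mathbb B(c,H)$. Use a full-space batch and the loss difference $\ell(z;x)-\ell(z;c)$. Integrating the gradient along the segment bounds its second moment by $G^2H^2$. This costs $\tilde O(d^2\epsilon^{-2})$ samples.
3. A full-space estimate $\hat a$ of $g_c$. This costs $\tilde O(d^2\epsilon^{-4})$ samples.

**Epochs.** An epoch builds $a$ and $b$. It then runs Algorithm 1 from $c$ with $g_2=a+b$, until the stopping test fires or $n$ steps are complete.

If $n$ steps are complete, estimate the decrease of $PR$ to accuracy $n\lambda\epsilon/16$. This takes $\tilde O(1+B^2\beta^2\epsilon^{-4})$ samples. If the estimate is at least $n\lambda\epsilon/8$, accept the endpoint as the new center.

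In every other case, compute $\hat a$. If $\operatorname{dist}(\hat a,S)>\epsilon/16$, add $\hat a$ to $S$ and restart from $c$. Otherwise return the current point.

**Correctness.** Assume all estimates meet their accuracies. At termination, the error of $g_2$ is at most $\epsilon/16+3\eta\le\epsilon/8$, so both models were accurate during the last epoch. Had that epoch completed $n$ steps, (3) would have forced acceptance. So the stopping test fired, and the output is $\epsilon$-stationary.

**Number of epochs.** An accepted epoch lowers $PR$ by at least $\epsilon H/64$. There are at most $64\Delta/(\epsilon H)=O(\beta\Delta\epsilon^{-2})$ of them, and all epoch centers lie within $64\Delta/\epsilon$ of $x_0$.

Suppose $S$ is enlarged $k\le d$ times, and form the matrix whose columns are the added vectors. The product of its singular values is the product of the distances from each column to the span of the earlier ones. It therefore exceeds $(\epsilon/16)^k$.

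The argument of (1), applied in the second variable, gives $\|g_c\|\le3\sqrt{B\beta}$. Each column thus has norm at most $A=3\sqrt{B\beta}+\epsilon$, and each singular value is at most $A\sqrt d$.

Each column also lies within $2\eta$ of a fixed $r$-dimensional subspace. The squares of the singular values after the first $r$ therefore sum to at most $4k\eta^2$. If $k\ge2r$, the AM–GM inequality bounds their product by $(\sqrt8\,\eta)^{k-r}\le(\epsilon/32)^{k-r}$. Hence

$$(\epsilon/16)^k\le(A\sqrt d)^r(\epsilon/32)^{k-r}.$$

This gives $k\le r\log_2(32A\sqrt d/\epsilon)=\tilde O(r)$. The same bound holds when $k<2r$, since $A\ge\epsilon$.

**Total cost.** There are $O(\beta\Delta\epsilon^{-2})+\tilde O(r)$ epochs. Each takes $O(n)=O(1+L/\beta)$ iterations and

$$\tilde O(r^2B^2\beta^2\epsilon^{-4})+\tilde O(d^2\epsilon^{-2})$$

samples, including the direct models but excluding $\hat a$. The estimate $\hat a$ is computed $\tilde O(r)$ times. Summing gives the stated bounds.

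These counts hold up to the first inaccurate estimate. Using $r\le d$, they give a known polynomial bound on the number of estimates. Dividing $\delta$ among them changes only logarithmic factors. ∎
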